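# Minimax Relations without Convexity: Weighted Repetition and Additive Values

Claude

*Autonomous unpublished manuscript*

We study closed relations and payoff functions on finite-dimensional compact convex sets, with no convexity assumption on the relations or payoffs. Suppose that a response, defined by a Brouwer fixed point problem, always avoids a closed relation in at least one of $n$ copies. We prove that, with more copies and suitable weights, a response of the same kind avoids it in all but an arbitrarily small share of the total weight. Weights spread over $J$ binary orders of magnitude leave a share $O(1/J)$, and this order is optimal. We deduce an exact minimax formula for bounded upper semicontinuous functions. We also classify the additive, positively homogeneous values of continuous zero-sum games that obey the Ky Fan inequality for both players. They are the mixtures of the values defined by rational homology, mod $p$ homology and the Morava K-theories.

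*Keywords:* Ky Fan inequality, variational inclusions, values of games, nilpotence theorem.

*2020 Mathematics Subject Classification:* Primary 49J35; Secondary 47J22, 55P42, 91A10.

## 1. Introduction

The purpose of this paper is to determine what survives of the minimax theorem and of the Ky Fan inequality when the payoff has no convexity at all. Following the work on transfer convexity in [3], Benedetti and Martellotti [4] weakened the convexity needed in these problems:

given a multimap $G$ on $X\times Y$ and a closed set $M$, find $x_o\in X$ such that, for every $y\in Y$,

$$G(x_o,y)\subset M\quad\text{(inclusion)},\qquad\text{or}\qquad G(x_o,y)\cap M\neq\emptyset\quad\text{(matching)}.$$

In what follows $X$ and $Y$ are *bodies*, that is, nonempty compact convex subsets of Euclidean spaces. Under the usual semicontinuity assumptions, the pairs satisfying the inclusion or the matching form a closed set $\Gamma\subset X\times Y$. If the sets $\{y:(x,y)\notin\Gamma\}$ are convex, Browder's selection theorem [5] shows that $x_o$ exists exactly when $\Gamma$ meets the graph of every continuous map $X\to Y$. This last property remains meaningful without convexity.

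Minimax inequalities can be treated in the same way. If $f$ is continuous and quasi-concave in $x$, the number $v(f)=\min_y\max_x f(x,y)$ satisfies

$$\min_{y\in Y} f(h(y),y)\ \le\ v(f)\ \le\ \max_{x\in X} f(x,g(x)) \tag{1}$$

for all continuous $h:Y\to X$ and $g:X\to Y$. The right-hand estimate is Ky Fan's inequality [9]. We ask for all rules $v$, defined on all continuous games on bodies, that satisfy (1), add over independent games, and are positively homogeneous in the payoffs. Theorem 5.4 gives the complete answer:

$$v=\sum_{K}m_K\,v_K,\qquad m_K\ge0,\quad \sum_K m_K=1,$$

with uniquely determined coefficients. Here $K$ runs over rational homology, mod $p$ homology and the Morava K-theories, and $v_K$ is a minimax value defined by linking in $K$.

The proof rests on Theorem 4.1. If a Brouwer multimap (Definition 2.1) always avoids $\Gamma$ in at least one of $n$ copies, then another one avoids it in almost all of a larger family of copies, counted with suitable weights. With equal weights this is false, and Example 4.3 shows that our dependence on the spread of the weights is optimal. Theorem 5.2 turns the result into a minimax equality. Section 6 applies it to values that are not homogeneous and to $n$-person games.

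Homological substitutes for convexity go back to Eilenberg and Montgomery [8]. Our linking condition is akin to the spanning property in [18] and to Holsztyński's universal maps, whose products are studied in [11]. The numbers $v_K$ are modelled on the homological minimax of Viterbo [20], which is known to depend on the coefficient field [21]. Describing repetition through all compatible homomorphisms is an idea of Strassen [19].

Our main tool is the nilpotence theorem of Devinatz, Hopkins and Smith [7, 12]; see [2] for its abstract form. The equivalence of the first two conditions of Theorem 4.1 is only a translation of that theorem. The new step is the passage from one copy to almost all copies, prepared in Section 3.

## 2. Intersection theorems

In this section $X\subset\mathbb R^m$, $m\ge1$, and $Y$ are bodies, and $\Gamma\subset X\times Y$ is closed.

**Definition 2.1.** A multimap $\Psi:X\multimap Y$ is a *Brouwer multimap* if there are a body $Z$ and continuous maps $h:X\times Z\to Z$ and $g:Z\to Y$ such that

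$$\Psi(x)=\{g(z):\ z=h(x,z)\}.$$

It *avoids* $\Gamma$ if its graph is disjoint from $\Gamma$.

Such a multimap has compact graph and, by Brouwer's theorem, nonempty values. Every continuous map is a Brouwer multimap.

Let $\Omega$ consist of $H\mathbb Q$ and the Morava K-theories $K(p,n)$, for $p$ prime and $1\le n\le\infty$, where $K(p,\infty)=H\mathbb F_p$. Each is a multiplicative homology theory whose coefficients form a graded field, and each has a Künneth isomorphism [17]. For fixed $p$, let $K(p,n)$ converge to $K(p,\infty)$. We topologize $\Omega$ as the one-point compactification of the disjoint union of these convergent sequences, with $H\mathbb Q$ at infinity. Thus $\Omega$ is countable and compact.

Write $\mathbb S$ for the sphere spectrum, $MU$ for complex cobordism, and $\overline{MU}$ for the fibre of $\mathbb S\to MU$. We use the following known results.

**Theorem 2.2.**

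(1) *([12, Theorem 3].) If a map of spectra $\lambda:\mathbb S\to V$ is zero in every $K\in\Omega$, then $\lambda^{\wedge n}=0$ for some $n$.*

(2) *(The Hopkins–Smith vanishing curve; see [15] and [6, Appendix B].) For every prime $p$ and $\varepsilon>0$ there is $d_0$ such that, for $d\ge d_0$, $k\ge\varepsilon d$ and every connective spectrum $W$, the map $\pi_d(\overline{MU}^{\wedge k}\wedge W)\to\pi_dW$ is zero after localization at $p$.*

(3) *([16, 17].) For any two distinct members of $\Omega$ there is a finite complex that is acyclic for exactly one of them.*

Statement (1) is usually given one prime at a time. The form above follows because $\lambda$ is rationally zero, hence of finite order, so only finitely many primes matter.

**Definition 2.3.** Put

$$E=\mathbb R^m\times Y,\qquad U_0=E\setminus(X\times Y),\qquad U=E\setminus\Gamma .$$

The pair $(E,U_0)$ has the stable homotopy type of $S^m$. Let $\mu$ be its generator, and let $\lambda(\Gamma)$ be the image of $\mu$ in the stable homotopy group $\pi^s_m(E,U)$. We call $\Gamma$ *$K$-linking* if $\lambda(\Gamma)$ has nonzero image in $K_m(E,U)$.

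Since $E$ is contractible, $\lambda(\Gamma)$ can be identified with the stable class of the map $\sigma:S^{m-1}\to U$, $\sigma(x)=(x,y_0)$, defined on a large sphere. We regard a product $\Gamma\times\Gamma'$ as a subset of $(X\times X')\times(Y\times Y')$. Its complement is the union of the open sets $U\times E'$ and $E\times U'$, so

$$\lambda(\Gamma\times\Gamma')=\lambda(\Gamma)\wedge\lambda(\Gamma'). \tag{2}$$

**Lemma 2.4.** *Let $K\in\Omega$.*

(1) *A closed subset of $X\times Y$ containing a $K$-linking set is $K$-linking.*

(2) *The set $\{(h(y),y):y\in Y\}$ is $K$-linking for every continuous $h:Y\to X$.*

(3) *$\Gamma\times\Gamma'$ is $K$-linking if and only if both factors are.*

(4) *If neither factor is $K$-linking, neither is $\big(\Gamma\times(X'\times Y')\big)\cup\big((X\times Y)\times\Gamma'\big)$.*

(5) *If $\Gamma$ is not $K$-linking, or if $\lambda(\Gamma)=0$, then some closed neighborhood of $\Gamma$ in $X\times Y$ has the same property.*

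(6) *The theories for which $\Gamma$ is linking form a closed subset of $\Omega$.*

**Proof.** Assertion (1) is naturality. In (2), the map $(x,y)\mapsto(x-h(y),y)$ identifies $(E,U)$ with $(\mathbb R^m,\mathbb R^m\setminus0)\times Y$, and $\lambda(\Gamma)$ with a generator. Assertion (3) follows from formula (2) and the Künneth isomorphism.

In (4), the classes $\mu,\mu'$ lift to $K_*(U,U_0)$ and $K_*(U',U_0')$. The cross product of the lifts is carried by $U\times U'$, which misses the union. Assertion (5) holds because homology theories commute with increasing open unions.

For (6), suppose first that $\Gamma$ is not $H\mathbb Q$-linking. Then $\lambda(\Gamma)$ has finite order, and it vanishes in $K(p,n)$ whenever $p$ does not divide that order. Suppose next that $\Gamma$ is not $H\mathbb F_p$-linking. The unit of $K(p,n)$ factors through its connective cover $k(p,n)$, and $k(p,n)_m(E,U)\to H_m(E,U;\mathbb F_p)$ is injective for $2p^n-2>m$. Hence $\Gamma$ is not $K(p,n)$-linking for large $n$. □

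**Lemma 2.5.** *Some Brouwer multimap avoids $\Gamma$ if and only if $\lambda(\Gamma)=0$.*

**Proof.** If a continuous $g:X\to Y$ avoids $\Gamma$, extend it to $\mathbb R^m$. The map $x\mapsto(x,g(x))$ represents $\mu$ and has image in $U$, so $\lambda(\Gamma)=0$. If the Brouwer multimap given by $(Z,h,g)$ avoids $\Gamma$, then the continuous map $(x,z)\mapsto(g(z),h(x,z))$ avoids $\Gamma\times\Delta$, where $\Delta$ is the diagonal of $Z\times Z$. As in Lemma 2.4(2), $\lambda(\Delta)$ is the generator of a sphere. Formula (2) now gives $\lambda(\Gamma)=0$.

Conversely, let $\lambda(\Gamma)=0$, and define $\sigma$ on the sphere $|x|=r$, where $X\subset\{|x|<r\}$. For some $j\ge1$ the suspension $\sigma*\mathrm{id}:S^{m-1}*S^{j-1}\to U*S^{j-1}$ is null-homotopic. The map

$$U*S^{j-1}\to\mathbb R^{m+j}\times Y,\qquad [(x,y),u,t]\mapsto\big(((1-t)x,tu),\ (1-t)y+ty_0\big),$$

misses $\Gamma_0=\{((x,0),y):(x,y)\in\Gamma\}$. Put $Z=\{(x,u):|x|/r+|u|\le1\}$. The null-homotopy yields a continuous map $(b,g):Z\to\mathbb R^{m+j}\times Y$ that misses $\Gamma_0$, with $b(z)=z$ on $\partial Z$.

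Let $h(x,z)$ be the nearest point of $Z$ to $z+(x,0)-b(z)$. For $z\in\partial Z$ we have $h(x,z)=(x,0)\ne z$. Every fixed point is therefore interior and satisfies $b(z)=(x,0)$. For such a point, $(x,g(z))\notin\Gamma$. □

The next lemma supplies examples.

**Lemma 2.6.** *Let $\alpha:S^{m-1}\to P$ be a continuous map into a compact polyhedron. There are bodies $X\subset\mathbb R^m$ and $Y$, a closed set $\Gamma\subset X\times Y$, and maps $\rho:U\to P$, $\iota:P\to U$ with $\rho\sigma\simeq\alpha$ and $\iota\alpha\simeq\sigma$.*

**Proof.** Take for $X$ the unit ball and for $Y$ a body containing $P$. On the closed set

$$N=(\{|x|\ge1\}\times Y)\cup\{(x,\alpha(x/|x|)):0<|x|\le1\}\cup(\{0\}\times P)$$

put $\rho(x,y)=\alpha(x/|x|)$ for $x\neq0$, and $\rho(0,y)=y$. This map is continuous, and it extends to an open neighborhood $U$ of $N$ in $E$. Let $\Gamma=E\setminus U$ and $\iota(y)=(0,y)$. Then $\rho\sigma\simeq\alpha$. Inside $N$, the sphere $\sigma$ deforms first to $x\mapsto(x,\alpha(x))$ and then to $\iota\alpha$. □

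## 3. Weighted products of filtered modules

Let $R$ be $\mathbb S$ or $MU$. We work in the stable $\infty$-category of sequences $\cdots\to A_s\to A_{s+1}\to\cdots$ of $R$-modules, with the Day tensor product [14, Section 3]

$$(A\otimes B)_s=\operatorname*{colim}_{i+j\le s}A_i\otimes_R B_j .$$

All colimits are homotopy colimits. The indexing category $\mathbb Z$ is free, so every ladder of maps commuting up to homotopy comes from a morphism of sequences.

A *tower* is a sequence with $A_s=0$ for $s<0$ and $A_s=R$ for large $s$. We write $A\Rightarrow B$ if there is a morphism inducing the identity of $R$, up to homotopy, at large levels. A *section of level $c$* is a lift of $1\in\pi_0R$ to $\pi_0A_c$. Sections pass along $\Rightarrow$, and their levels add under tensor products. Every tower maps to the unit tower, which equals $R$ at all levels $s\ge0$.

For a map $F\to R$ and an integer $w\ge1$, let $A(F,w)$ be the tower equal to $F$ for $0\le s<w$ and to $R$ for $s\ge w$. Writing $w(T)=\sum_{i\in T}w_i$, we have

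$$\Big(\bigotimes_{i=1}^nA(F_i,w_i)\Big)_s=\operatorname*{colim}_{T\subset\{1,\dots,n\},\ w(T)\le s}\ \bigotimes_{i\notin T}F_i. \tag{3}$$

In particular,

$$A(F,w)\otimes A(F',w)\Rightarrow A(F\otimes F',w). \tag{4}$$

In the application, a section of level $c$ of (3) will give a response that fails on copies of total weight at most $c$.

In the next two lemmas $R=MU$. Recall that $\pi_*R=\mathbb Z[t_1,t_2,\dots]$ with $|t_i|=2i$. For a nonzero homogeneous element $a$, let $R/a$ be the cofibre of $a:\Sigma^{|a|}R\to R$, and let $D(R/a)$ be its $R$-linear dual. Define

$$H_a=\Sigma^{|a|}R\oplus D(R/a)\longrightarrow R$$

by $a$ on the first summand and by the dual of $R\to R/a$ on the second.

**Lemma 3.1.** *For every $J\ge1$, the tower*

$$\bigotimes_{j=0}^{J-1}A(H_a,2^j)^{\otimes 2^{J-1-j}}$$

*has a section of level $2^J$.*

**Proof.** Put $d=|a|$, $Q=R/a$, $I_w=A(\Sigma^dR\xrightarrow{a}R,w)$ and $T_w=A(H_a,w)$. We claim the doubling relation

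$$I_w\otimes I_w\Rightarrow T_w\otimes I_{2w}. \tag{5}$$

The homotopy of $Q$ is even. The exact sequence $\pi_{2d+1}Q\to[\Sigma^dQ,Q]_R\to\pi_dQ$ therefore shows that multiplication by $a$ on $Q$ is null. Consequently $Q\to Q\otimes Q$ has a retraction, and the unit $R\to Q$ factors through $R\to Q\otimes Q$.

At the levels $0,w,2w$, where it changes, the tower $I_w\otimes I_w$ is

$$\Sigma^{2d}R\to\operatorname{fib}(R\to Q\otimes Q)\to R .$$

By the preceding observation, the last map factors through $a:\Sigma^dR\to R$. The resulting map $\Sigma^{2d}R\to\Sigma^dR$ is $a$, because its product with $a$ is $a^2$ and $\pi_*R$ is a domain. Thus $I_w\otimes I_w$ maps to the tower

$$\Sigma^{2d}R\xrightarrow{\,a\,}\Sigma^dR\xrightarrow{\,a\,}R$$

with the same levels. To map this tower to $B=T_w\otimes I_{2w}$, it suffices to find

- a lift $z_2\in\pi_0B_{2w}$ of $1$;
- a lift $z_1\in\pi_dB_w$ of $az_2$;
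- a lift $z_0\in\pi_{2d}B_0$ of $az_1$.

By (3), $B_0=\Sigma^dH_a$ and $B_w=\Sigma^dR$, while

$$B_{2w}/B_w=H_a\otimes Q,\qquad R/B_{2w}=\operatorname{cofib}(H_a\otimes Q\to Q).$$

The identity of $Q$, viewed in $\pi_0(DQ\otimes Q)$, maps to $1\in\pi_0Q$. So $1$ vanishes in $R/B_{2w}$, and $z_2$ exists. Since $a$ acts as zero on $H_a\otimes Q$, the element $z_1$ exists. Finally, $z_0$ exists because $a:\Sigma^dR\to R$ factors through $H_a$. This proves (5).

Applying (5) for $w=1,2,\dots,2^{J-1}$ gives

$$I_1^{\otimes2^J}\Rightarrow\Big(\bigotimes_{j=0}^{J-1}T_{2^j}^{\otimes2^{J-1-j}}\Big)\otimes I_{2^J}\Rightarrow\bigotimes_{j=0}^{J-1}T_{2^j}^{\otimes2^{J-1-j}} .$$

The tower on the left has a section of level $2^J$. □

The total weight in Lemma 3.1 is $J2^{J-1}$, so the level is a fraction $2/J$ of it. We now reduce an arbitrary nilpotent map to the modules $H_a$.

**Lemma 3.2.** *Let $F\to\mathbb S\xrightarrow{\lambda}V$ be a fibre sequence with $\lambda^{\wedge n}=0$ for some $n$. Then there are nonzero homogeneous $a_1,\dots,a_q\in\pi_*R$ such that $H_{a_1}\otimes\cdots\otimes H_{a_q}\to R$ factors through $R\wedge F$.*

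**Proof.** Let $\mathcal H$ be the set of nonzero homogeneous elements of $\pi_*R$. For finite $P_0\subset\mathcal H$ put $R/P_0=\bigotimes_{a\in P_0}R/a$. We first prove:

(∗) for every $P\subset\mathcal H$ there are a finite $P_0\subset P$ and a finite product $b$ of elements of $\mathcal H\setminus P$ such that $b\lambda$ vanishes in $\pi_*(R/P_0\wedge V)$.

Let $\mathfrak p$ be the ideal generated by $P$, and let $\mathcal M$ be the multiplicative set generated by $\mathcal H\setminus P$. If some $b\in\mathcal M$ lies in $\mathfrak p$, then $b\cdot1=0$ in $\pi_*(R/P_0)$ for a finite $P_0\subset P$, and (∗) holds.

Otherwise $\mathfrak p$ is prime, and its nonzero homogeneous elements are exactly those of $P$. The ideal $\mathcal M^{-1}\mathfrak p$ is then generated by a finite or countable regular sequence from $P$. To see this, start with a generator of $\mathfrak p\cap\mathbb Z$, if that ideal is nonzero, and adjoin the variables one at a time. Let $k_r$ be the graded residue field of $\mathfrak p\cap\mathbb Z[t_1,\dots,t_r]$. The next contraction of $\mathfrak p$ generates a homogeneous ideal of $k_r[t_{r+1}]$, which is principal. If it is nonzero, append an element of $P$ that generates it. This element is not a zero divisor, since the preceding quotient is a localization of the domain $k_r[t_{r+1},t_{r+2},\dots]$.

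Let $\kappa$ be the quotient of $\mathcal M^{-1}R$ by this sequence. A quotient of an even commutative ring spectrum by a regular sequence admits an associative algebra structure [1, 10]. Since $\pi_*\kappa$ is a graded field, all $\kappa$-modules are free. If $\kappa\wedge\lambda$ were nonzero, it would be a split monomorphism. So would $\kappa\wedge\lambda^{\wedge n}$, which is impossible. Hence $\kappa\wedge\lambda=0$. This vanishing occurs at a finite stage of the quotient and the localization, which proves (∗).

The requirements that $P$ contain $P_0$ and omit the factors of $b$ define an open subset of the compact space $\{0,1\}^{\mathcal H}$. So finitely many pairs $(P_0,b)$ suffice in (∗). Let $N\ge1$ bound the number of factors of each of these $b$. Form the list $a_1,\dots,a_q$ by repeating $N$ times every member of these sets $P_0$ and every factor of these $b$.

The product of the $H_{a_i}$ is a sum of $2^q$ modules. Fix one of them, and let $P$ be the set of those $a$ for which $D(R/a)$ was chosen at least once. Take a pair $(P_0,b)$ from our finite collection that serves for $P$. The map from the summand to $R$ factors through

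$$\Sigma^{|b|}D(R/P_0)\to\Sigma^{|b|}R\xrightarrow{\,b\,}R .$$

By (∗) and duality, its composite with $R\to R\wedge V$ is null. Thus every summand lifts to $R\wedge F$. □

The last lemma returns from $MU$ to the sphere spectrum.

**Lemma 3.3.** *Let $B$ be a tower of spectra such that*

(1) *every $B_s$ is bounded below;*

(2) *some positive integer $\nu\in\pi_0\mathbb S$ lifts to $\pi_0B_0$;*

(3) *$MU\wedge B$ has a section of level $c$.*

*Then $B^{\otimes n}$ has a section of level $n(c+1)$ for all large $n$.*

**Proof.** Choose $L,e\ge1$ such that $B_s=\mathbb S$ for $s\ge L$ and every $\Sigma^eB_s$ is connective. Put

$$W=\mathbb S/(B^{\otimes n})_{n(c+1)},$$

and let $\xi\in\pi_0W$ be the image of $1$. We must show that $\xi=0$. The spectrum $\Sigma^{en}W$ is connective, and $\nu^n\xi=0$.

Let $N=A(\overline{MU},L)$. The pushout of $B_c\leftarrow B_c\wedge\overline{MU}\to\overline{MU}$ maps to $(B\otimes N)_{c+L}$ over $\mathbb S$. It is also the fibre of $\mathbb S\to(\mathbb S/B_c)\wedge MU$, so $1$ lifts to it by assumption (3). Hence $B^{\otimes n}\otimes N^{\otimes n}$ has a section of level $n(c+L)$.

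For any towers $A,A'$ and any $s\le i+j+1$, the composite

$$(A\otimes A')_s\to\mathbb S\to(\mathbb S/A_i)\wedge(\mathbb S/A'_j)$$

is null. Indeed, $A$ maps to the sequence $t\mapsto A_t/A_{\min(t,i)}$, which vanishes for $t\le i$, and likewise for $A'$. The tensor product of these two sequences vanishes at level $s$.

Put $k=\lfloor n/L\rfloor$, and apply this observation with $s=n(c+L)$, $i=n(c+1)$ and $j=(n-k)L$. It shows that

$$\xi\ \text{ lifts to }\ W\wedge(N^{\otimes n})_{(n-k)L}. \tag{6}$$

The module map $MU\wedge\overline{MU}\to MU$ is null. Hence $MU\wedge N\simeq A(0,L)\oplus P$, where the sequence $P$ vanishes outside $[0,L)$. It follows that

$$MU\wedge N^{\otimes n}\simeq A(0,nL)\oplus(P\otimes P')$$

for some sequence $P'$. The $L$-step structure map of $P$ is null as a morphism of sequences, because its source vanishes below $L$ and its target vanishes from $L$ on. The $L$-step structure map of $P\otimes P'$ is then null as well. Therefore each map

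$$(N^{\otimes n})_{(l-1)L}\to(N^{\otimes n})_{lL},\qquad 1\le l\le n,$$

becomes null after smashing with $MU$, and so lifts to $\overline{MU}\wedge(N^{\otimes n})_{lL}$. Composing the last $k$ of these lifts, we see from (6) that $\xi$ lifts to $\overline{MU}^{\wedge k}\wedge W$.

Apply Theorem 2.2(2) to $\Sigma^{en}W$, with $d=en$ and $\varepsilon=1/(2eL)$. For large $n$, the class $\xi$ vanishes at each of the finitely many primes dividing $\nu$. Since $\nu^n\xi=0$, we obtain $\xi=0$. □

## 4. Variational inclusion and matching type results

**Theorem 4.1.** *Let $X,Y$ be bodies and let $\Gamma\subset X\times Y$ be closed. The following conditions are equivalent.*

(1) *There is no $K\in\Omega$ for which $\Gamma$ is $K$-linking.*

(2) *For some $n$, a Brouwer multimap $X^n\multimap Y^n$ avoids $\Gamma^n$.*

(3) *There is a constant $C$ with the following property. For every $J\ge1$ there are an integer $n$, weights $w_1,\dots,w_n\in\{1,2,4,\dots,2^{J-1}\}$ and a Brouwer multimap $\Psi:X^n\multimap Y^n$ such that*

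$$\sum_{i:\,(x_i,y_i)\in\Gamma}w_i\ \le\ \frac CJ\sum_{i=1}^nw_i\qquad\text{for all }x\in X^n,\ y\in\Psi(x), \tag{7}$$

*and each of the $J$ possible sizes carries the same total weight.*

**Proof.** By formula (2) and Lemma 2.5, condition (2) says that a smash power of $\lambda(\Gamma)$ vanishes. This is equivalent to condition (1) by Theorem 2.2(1) and the Künneth isomorphism. Condition (3) gives condition (2) on taking $J>C$.

Assume condition (2). The triple $U_0\subset U\subset E$ gives a fibre sequence

$$F=\Sigma^{-m}\Sigma^\infty(U,U_0)\to\mathbb S\xrightarrow{\lambda(\Gamma)}\Sigma^{-m}\Sigma^\infty(E,U),$$

where a pair stands for its mapping cone. The spectrum $F$ is bounded below. The class $\lambda(\Gamma)$ has finite order, so a positive integer lifts to $\pi_0F$.

Take $a_1,\dots,a_q$ from Lemma 3.2. By (4), for every $w$,

$$A(H_{a_1},w)\otimes\cdots\otimes A(H_{a_q},w)\Rightarrow MU\wedge A(F,w).$$

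Put $B=\bigotimes_{j<J}A(F,2^j)^{\otimes2^{J-1-j}}$. Applying Lemma 3.1 to each $a_i$, we find that $MU\wedge B$ has a section of level $q2^J$. By Lemma 3.3, some power $B^{\otimes r}$ has a section of level $c=r(q2^J+1)$.

Write $B^{\otimes r}=\bigotimes_{i=1}^nA(F,w_i)$. Each size $2^j$ carries total weight $r2^{J-1}$, so

$$c\le\frac{2q+1}{J}\sum_iw_i .$$

Let $\Gamma_c\subset X^n\times Y^n$ be the closed set on which the left side of (7) exceeds $c$. Put $O=E^n\setminus(X^n\times Y^n)$ and $W=E^n\setminus\Gamma_c$. For $w(T)\le c$, the open set

$$E_T=\prod_{i\in T}E\times\prod_{i\notin T}U$$

lies in $W$. The term indexed by $T$ in formula (3) is $\Sigma^{-mn}\Sigma^\infty(E_T,E_T\cap O)$. The inclusions therefore give a map $(B^{\otimes r})_c\to\Sigma^{-mn}\Sigma^\infty(W,O)$ over $\mathbb S$.

The section now shows that the generator of $(E^n,O)$ lifts to $(W,O)$. Thus $\lambda(\Gamma_c)=0$, and Lemma 2.5 provides a Brouwer multimap avoiding $\Gamma_c$. This is (7) with $C=2q+1$. □

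Read in the opposite direction, the theorem produces exact solutions from partial ones.

**Corollary 4.2.** *Let $X,Y$ be bodies, $G$ a multimap from $X\times Y$ into a topological space, and $M$ a closed subset of that space. Assume that*

(1) *$G$ is lower semicontinuous;*

(2) *there is $\delta>0$ such that, for every $n$, all positive weights $w_1,\dots,w_n$ and every Brouwer multimap $\Psi:X^n\multimap Y^n$, some point $(x,y)$ of the graph of $\Psi$ satisfies $G(x_i,y_i)\subset M$ on a set of indices of weight at least $\delta\sum_iw_i$.*

*Then the graph of every Brouwer multimap $X^n\multimap Y^n$ contains a point at which all $n$ inclusions hold. The same is true for the matchings $G(x_i,y_i)\cap M\ne\emptyset$, with upper semicontinuity in (1).*

**Proof.** The pairs satisfying the inclusion, or the matching, form a closed set $\Gamma$. Condition (3) of Theorem 4.1 fails for $\Gamma$, hence so does condition (2) of that theorem. □

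The next example shows that the weights cannot be taken equal, and that the order $1/J$ cannot be improved.

**Example 4.3.** Let $P=S^2\cup_4e^3$, and let $\alpha:S^2\to P$ have degree $2$ on the bottom cell. Take $\Gamma$ from Lemma 2.6. The class $\alpha\wedge\alpha$ is four times the generator of $\pi_4^s(P\wedge P)=\mathbb Z/4$, so it vanishes. Thus condition (2) of Theorem 4.1 holds with $n=2$. Nevertheless:

*the graph of every Brouwer multimap $X^n\multimap Y^n$ contains a point with $(x_i,y_i)\in\Gamma$ for at least $n/2$ indices.*

Indeed, pulling back the generator of $H^2(P;\mathbb Z/4)$ by $\rho$ gives a class in $H^3(E,U;\mathbb Z/4)$ with value $2$ on $\mu$. Let $\phi$ be a singular cocycle representing it, and let $\theta$ be an integral cocycle on $(E,U_0)$ with value $1$ on $\mu$. On $(E,U_0)$ we have $\phi\equiv2\theta+\delta\beta \pmod 4$ for an integral cochain $\beta$. So $\chi=2\theta+\delta\beta$ vanishes on $U_0$, is divisible by $4$ on the simplices of $U$, and has value $2$ on $\mu$.

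Let $\Gamma'\subset X^n\times Y^n$ be the set of points with at least $n/2$ coordinates in $\Gamma$. Its complement in $E^n$ is the union of open sets of two kinds. In the first kind, a specified coordinate lies in $U_0$. In the second, more than $n/2$ specified coordinates lie in $U$. The cross product $\chi^{\times n}$ vanishes on simplices in a set of the first kind, and is divisible by $2^{n+1}$ on simplices in a set of the second kind.

If $\lambda(\Gamma')$ were zero, a chain representing $\mu^{\times n}$ would equal a boundary plus an integral combination of such simplices. But $\chi^{\times n}$ has value $\pm2^n$ on it. So $\lambda(\Gamma')\neq0$, and the assertion follows from Lemma 2.5.

Now take any positive weights with $\max w_i<2^J\min w_i$. Divide the indices into $J$ classes, within each of which the weights differ by a factor less than $2$. One class carries at least $1/J$ of the total weight. Freeze the variables $x_i$ outside this class and apply the assertion. At some point at least half of the indices of the class lie in $\Gamma$, and they carry at least a third of its weight. At that point the left side of (7) is at least $\frac1{3J}\sum_iw_i$.

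## 5. Minimax relations

In this section the maximizing player chooses $x\in X$ and the minimizing player chooses $y\in Y$.

**Definition 5.1.** For a bounded upper semicontinuous $f:X\times Y\to\mathbb R$ and $K\in\Omega$, put

$$v_K(f)=\sup\{c:\ \{f\ge c\}\text{ is }K\text{-linking}\}.$$

By Lemma 2.4(6), the function $K\mapsto v_K(f)$ is upper semicontinuous, so it attains its maximum on $\Omega$.

**Theorem 5.2.** *Let $X,Y$ be bodies and let $f:X\times Y\to\mathbb R$ be bounded and upper semicontinuous. Then*

$$\inf_{n,\omega,\Psi}\ \max_{x,\ y\in\Psi(x)}\ \sum_{i=1}^n\omega_if(x_i,y_i)\ =\ \inf_{n,\Psi}\ \max_{x,\ y\in\Psi(x)}\ \min_{1\le i\le n}f(x_i,y_i)\ =\ \max_{K\in\Omega}v_K(f),$$

*where $\omega$ ranges over the positive probability vectors and $\Psi$ over the Brouwer multimaps $X^n\multimap Y^n$.*

**Proof.** The first quantity is at least the second. If $c<v_K(f)$, then $\{f\ge c\}^n$ is $K$-linking, so by Lemma 2.5 it meets the graph of every $\Psi$. Hence the second quantity is at least the third.

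Finally, let $c>\max_Kv_K(f)$, and apply Theorem 4.1 to $\Gamma=\{f\ge c\}$. After normalizing the weights, we see that the first quantity is at most $c+\frac CJ(\sup f-c)^+$ for every $J$. □

By a *game* we mean a continuous function on a product of two bodies. For games $f$ on $X\times Y$ and $f'$ on $X'\times Y'$, put

$$(f\oplus f')\big((x,x'),(y,y')\big)=f(x,y)+f'(x',y'),\qquad f^*(y,x)=-f(x,y).$$

**Definition 5.3.** A *value* assigns a real number $v(f)$ to every game in such a way that the inequalities (1) hold for all continuous $g,h$, and

$$v(f\oplus f')=v(f)+v(f').$$

It is *homogeneous* if $v(tf)=t\,v(f)$ for all $t>0$.

The mixed-strategy value is not a value in this sense, since it violates (1) for $f(x,y)=-|x-y|$ on $[0,1]^2$.

We record three consequences of the definition. If $f,f'$ are defined on the same bodies, then in $f\oplus f'^*$ either player can copy the moves of the other. So (1) gives

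$$v(f^*)=-v(f),\qquad v(f)-v(f')\le\max(f-f'). \tag{8}$$

Moreover, for every Brouwer multimap $\Psi:X\multimap Y$,

$$v(f)\le\max_{x,\ y\in\Psi(x)}f(x,y). \tag{9}$$

To see this, let $\Psi$ be given by $(Z,h,g)$. For $L>0$, the game $-L|z-z'|$ on $Z\times Z$ has value $0$ by (1). Add it to $f$ and use the response $(x,z)\mapsto(g(z),h(x,z))$. We obtain

$$v(f)\le\max_{x,z}\big(f(x,g(z))-L|z-h(x,z)|\big).$$

Letting $L\to\infty$ gives (9), by compactness.

**Theorem 5.4.** *The homogeneous values are exactly the rules*

$$v(f)=\sum_{K\in\Omega}m_K\,v_K(f),\qquad m_K\ge0,\quad\sum_Km_K=1. \tag{10}$$

*The coefficients $m_K$ are uniquely determined by $v$.*

**Proof.** Each $v_K$ is homogeneous, and it satisfies (1) by Lemmas 2.4 and 2.5. The set $\{f\oplus f'\ge c+c'\}$ contains $\{f\ge c\}\times\{f'\ge c'\}$. It is contained in the set where $f\ge c$ or $f'\ge c'$. Parts (3) and (4) of Lemma 2.4 therefore show that $v_K$ is additive. So every rule (10) is a homogeneous value.

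Write $\hat f(K)=v_K(f)$. This function is upper semicontinuous, and so is $-\hat f=\widehat{f^*}$. Hence the functions $\hat f$ form a linear subspace $\mathcal V$ of $C(\Omega)$ containing the constants. By Lemma 2.4(3), the game $\min\{f(x,y),f'(x',y')\}$ corresponds to $\min\{\hat f,\hat f'\}$. Thus $\mathcal V$ is a lattice.

We check that $\mathcal V$ separates points. Given $K\ne K'$, Theorem 2.2(3) provides a finite complex $V$ that is, say, $K'$-acyclic but not $K$-acyclic. A Spanier–Whitehead duality map $S^{m-1}\to V\wedge V'$ is then zero in reduced $K'$-homology and nonzero in reduced $K$-homology. Lemma 2.6 gives a set $\Gamma$ that is $K$-linking but not $K'$-linking. For $f=-\operatorname{dist}(\cdot,\Gamma)$ we have $v_K(f)=0$, while $v_{K'}(f)<0$ by Lemma 2.4(5). By the Stone–Weierstrass theorem for lattices, $\mathcal V$ is dense in $C(\Omega)$.

Now let $v$ be a homogeneous value. For every positive probability vector $\omega$ we have $v(f)=v(\omega_1f\oplus\cdots\oplus\omega_nf)$. From (9) and Theorem 5.2,

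$$v(f)\le\max_\Omega\hat f\qquad\text{for every game }f. \tag{11}$$

Applying (11) to $f\oplus f'^*$ shows that $\hat f\le\hat f'$ implies $v(f)\le v(f')$. So $v$ defines an additive, order preserving functional on $\mathcal V$ that fixes the constants. Such a functional is linear and has norm one. It extends uniquely to $C(\Omega)$, where it is integration against a probability measure. Since $\Omega$ is countable, this is (10). □

## 6. Applications

### 6.1. Values that depend on the stakes

For a value $v$ and $t>0$, the rule $v^t(f)=v(tf)/t$ is again a value. Even without homogeneity, formula (10) describes the behavior at very small and very large stakes.

**Theorem 6.1.** *Let $v$ be any value. Every cluster point of $v^t$ under pointwise convergence, as $t\to0$ or $t\to\infty$, has the form (10).*

**Proof.** Fix a game $f$ and $c>\max\hat f$, and put $u=(f-c)^+$. Then $u\ge0$, and $u$ vanishes outside $\Gamma=\{f\ge c\}$. Take the weights and the multimap of Theorem 4.1(3), and apply (9) to $\bigoplus_itw_iu$. Each size carries the same total weight, so

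$$\sum_{j=0}^{J-1}v^{t2^j}(u)\le C\max u\qquad\text{for all }t>0,\ J\ge1 .$$

The terms are nonnegative. Hence $v^{t2^j}(u)\to0$ as $j\to\pm\infty$, for each $t$. By (8), $v^t(u)$ is a Lipschitz function of $\log t$, so the convergence is uniform for $t\in[1,2]$.

Since $v^t(f)\le c+v^t(u)$, every cluster point is a value satisfying (11). The proof of Theorem 5.4 used homogeneity only to obtain (11), so it applies. □

**Proposition 6.2.** *There is a value that is not homogeneous.*

**Proof.** Take $\Gamma$ from Example 4.3. By Lemma 2.4(5), it has a closed neighborhood $\Gamma'$ with $\lambda(\Gamma'\times\Gamma')=0$. Choose a game $0\le u\le1$ equal to $1$ on $\Gamma$ and to $0$ outside $\Gamma'$. Then $v_K(u)=0$ for all $K$.

Let $p(f)$ be the infimum over $\Psi$ of the right side of (9). It is subadditive on the commutative semigroup of games modulo affine isomorphisms of the strategy sets. Example 4.3 gives $p(u^{\oplus n})\ge n/2$. We also have

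$$p(f')\le p(f)+p(f^*\oplus f').$$

Indeed, take Brouwer multimaps $X\multimap Y$ and $Y\times X'\multimap X\times Y'$. Feed the output $y$ of the first into the second, and the output $x$ of the second into the first. The joint fixed point problem defines a Brouwer multimap $X'\multimap Y'$, and the terms $\pm f(x,y)$ cancel.

Consequently

$$q(f)=\sup_{n\ge0}\big(n/2-p(f^*\oplus u^{\oplus n})\big)$$

is superadditive, and $q\le p$. By Kaufman's sandwich theorem [13], there is an additive $v$ with $q\le v\le p$. The bounds $-p(f^*)\le v(f)\le p(f)$ give (1). Copying moves shows that $p(u^*\oplus u)\le0$, so $v(u)\ge1/2$. Thus $v$ is not of the form (10), and by Theorem 5.4 it is not homogeneous. □

### 6.2. Non-cooperative equilibrium in $n$-person games

Consider $r$ types of players. Type $l$ has a body $X_l$ of strategies, a body $Y_l$ of signals, and a best reply multimap $C_l:Y_l\multimap X_l$. We assume only that the sets $\Gamma_l=\{(x,y):x\in C_l(y)\}$ are closed.

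A *population* consists of finitely many players, each with a type $l(i)$ and a positive weight, and of an environment. The environment is a body $Z$ of states, a continuous law $h:\prod_iX_{l(i)}\times Z\to Z$, and continuous signals $g_i:Z\to Y_{l(i)}$. A pair $(x,z)$ is *consistent* if $z=h(x,z)$. Player $i$ is *satisfied* there if $x_i\in C_{l(i)}(g_i(z))$.

The consistent pairs at which everyone is satisfied correspond to the Nash equilibria of an ordinary game. It has two additional players, who choose $z,z'\in Z$ and minimize $|z-h(x,z')|^2$ and $|z'-z|^2$ respectively. Equilibria need not exist, and the next result computes how much of the population can always be satisfied.

**Theorem 6.3.** *Fix $\theta_1,\dots,\theta_r>0$ with sum $1$, and put*

$$s=\max_{K\in\Omega}\ \sum_{l:\ \Gamma_l\text{ is }K\text{-linking}}\theta_l .$$

*Among the populations in which type $l$ has total weight $\theta_l$ for each $l$:*

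(1) *every population has a consistent pair at which the satisfied players have weight at least $s$;*

(2) *for every $\varepsilon>0$ there is a population in which, at every consistent pair, the satisfied players have weight at most $s+\varepsilon$.*

**Proof.** An environment is exactly the data defining a Brouwer multimap from strategy profiles to signal profiles. Choose $K$ attaining $s$. Take the product over all players of $\Gamma_{l(i)}$ when that set is $K$-linking, and of $X_{l(i)}\times Y_{l(i)}$ otherwise. This product is $K$-linking, so Lemma 2.5 gives (1).

For (2), let $f=\bigoplus_l\theta_l\mathbf 1_{\Gamma_l}$. This function is bounded and upper semicontinuous. The additivity argument in the proof of Theorem 5.4 applies to such functions and gives $\max_Kv_K(f)=s$. By Theorem 5.2 there are $n$, $\omega$ and $\Psi$ for which the weighted sum is at most $s+\varepsilon$ on the graph of $\Psi$. Take one player of type $l$ and weight $\omega_i\theta_l$ for each pair $(i,l)$, with the environment that defines $\Psi$. □

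**Remark 6.4.** For a single type, $s$ is $0$ or $1$. Either every population has an equilibrium, or there are populations in which only an arbitrarily small share of the weight can be satisfied. This alternative fails if players are simply counted. For the type given by Example 4.3, at least half of the players can always be satisfied, although a population of two may have no equilibrium.
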